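# Independent Recipes Are the Hardest to Rank: The Exact Price of Selection under Common Random Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Test-time scaling recipes are compared on shared problems and shared traces, so their scores are correlated. The standard guarantee that allows arbitrary correlation is a union bound over paired differences, which charges about $\log M$ nats for choosing among $M$ recipes. We determine the exact worst-case price. For every $M$, every confidence level and every Gaussian covariance, some selection rule has excess risk at most $q$ paired standard errors, where $q$ is Bechhofer's constant for *independent* recipes. No smaller constant works for all covariances. The resulting penalty is $(\frac12+o(1))\log M$, and the empirical winner can need asymptotically twice as many examples to meet the same guarantee. The constant is also the exact large-sample minimax value for bounded losses with unknown dependence. These results follow from a new Gaussian comparison inequality: a one-sided, recentered counterpart of the generalized Tukey conjecture that holds in every dimension.

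## 1 Introduction

Li and Long [1] study how to certify a language-model inference recipe that was selected on its own calibration data. They give a PAC-Bayes certificate with penalty $\log M$ on a uniform grid. For independent Bernoulli losses they show that this penalty is necessary up to $O(\log n)$.

Real sweeps are not independent, and the dependence is useful. In the experiments of [1], paired differences separate two recipes with over twenty times fewer examples than marginal certificates need. Their lower bounds do not cover paired comparisons, and they handle several comparisons by dividing the error budget. This leaves a basic question: *what does it cost to select among $M$ arbitrarily correlated recipes, when each comparison is measured in its own standard error?*

For independent Gaussian scores of equal variance, the answer is a constant found by Bechhofer [2]. That constant is invalid for the empirical winner under general correlation, already for three recipes. We show that it becomes valid for every covariance once each pairwise comparison receives a *handicap*. A handicap gives one recipe exactly the allowance that it takes from the other, so it moves a confidence interval without widening it. A randomized choice of recipe then removes the handicaps from the final bound.

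**Contributions.**

1. *A comparison inequality (Theorem 1).* Every vector of one-against-all coverage probabilities attainable under independence can be matched or exceeded under any covariance, with the same standardized widths.
2. *The exact price of selection (Theorems 2 and 4).* We find the minimax coverage at every sample size in the Gaussian model, and its limit for bounded losses with unknown dependence.
3. *Half the usual penalty (Corollary 5 and Proposition 6).* The optimal penalty is asymptotic to $\frac12\log M$, whereas the empirical winner pays $\log M$. Optional stopping changes the leading constant by an arbitrarily small factor.

## 2 Setup: paired errors, selection rules, and handicaps

**Definition 1 (Calibration data).** There are $M\ge2$ recipes. Each example produces a row of $M$ losses. Rows are i.i.d. with mean $L$ and covariance $\Sigma$, and $\widehat L_n$ is the average of the first $n$ rows. The *paired standard deviation* is
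$$\sigma_{ab}=(\Sigma_{aa}+\Sigma_{bb}-2\Sigma_{ab})^{1/2}.$$
We assume $\sigma_{ab}>0$ for $a\ne b$; the matrix $\Sigma$ may be singular. In the *Gaussian model*, rows are Gaussian, $\Sigma$ is known, and $L\in\mathbb R^M$ is unknown.

**Definition 2 (Paired guarantee).** A *selection rule* maps the data to a distribution $Q$ over recipes. Write $L(Q)=\sum_bQ_bL(b)$ and $\sigma(Q,a)=\sum_bQ_b\sigma_{ab}$. For $q>0$, let $R_a(q)$ be the event
$$L(Q)-L(a)\le \frac{q\,\sigma(Q,a)}{\sqrt n}.$$

When $a$ is a best recipe, $R_a(q)$ bounds the excess risk of $Q$. We call $q^2/2$ the *penalty*, because this is the relative entropy of a Gaussian shift by $q$ standard errors.

**Definition 3 (Handicaps).** A *handicap* is an $M\times M$ array $\theta$ with $\theta_{ab}=-\theta_{ba}$. For $\xi\sim N(0,\Sigma)$, put
$$p_a(\Sigma,\theta)=\mathbb P\{\xi_a-\xi_b\le(q+\theta_{ab})\sigma_{ab}\ \text{ for all }b\ne a\}.$$

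The two allowances for a pair always sum to $2q\sigma_{ab}$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Independent recipes without handicaps have coverage
$$\Psi_M(q):=p_a(I,0)=\int\Phi(x+\sqrt2\,q)^{M-1}\varphi(x)\,dx .$$
For $\delta\in(0,\frac12)$, define $q_M(\delta)>0$ by $\Psi_M(q_M(\delta))=1-\delta$. This is Bechhofer's constant in paired units, and also Dunnett's one-sided critical value [2, 3].

## 3 One constant for every covariance

**Theorem 1 (Independence is least favorable).** *For every $M\ge2$, every $q>0$ and every covariance $\Sigma$, there is a handicap $\theta$ such that*
$$p_a(\Sigma,\theta)\ge\Psi_M(q)\qquad\text{for all }a. \tag{1}$$
*More generally, for every handicap $\eta$ there is a handicap $\theta$ with $p_a(\Sigma,\theta)\ge p_a(I,\eta)$ for all $a$.*

The handicap in (1) depends only on $(\Sigma,q)$. It can be found by maximizing the concave function $\min_a\log p_a(\Sigma,\theta)$.

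Handicaps cannot be omitted. Take $\xi=(-Z,0,Z)$ with $Z$ standard normal, and $q=q_3(0.05)\approx1.916$. With $\theta=0$, the middle recipe has coverage $2\Phi(q)-1\approx0.945$.

Slepian's inequality does not give (1) either. The three correlations associated with a triple of recipes are the cosines of the angles of a triangle. Unless that triangle is equilateral, one of them is below the independent value $\frac12$.

Our proof adds a growing constant to every $\sigma_{ab}$, which deforms $\Sigma$ into the independent case. At each stage we optimize the handicaps. Optimality balances the two boundary facets that belong to each pair of recipes. Given this balance, log-concavity shows that the optimal coverage can only decrease along the deformation. The full proof is in Appendix C.

### 3.1 From handicaps to selection

Fix $\theta$ satisfying (1), and form the antisymmetric matrix
$$G_{ab}=\widehat L_n(b)-\widehat L_n(a)+\frac{\theta_{ab}\sigma_{ab}}{\sqrt n}.$$
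The *handicapped lottery* selects the distribution $Q$ of least Euclidean norm that satisfies
$$\sum_bG_{ab}Q_b\le0\qquad\text{for all }a. \tag{2}$$
Such a distribution exists by the minimax theorem.

**Theorem 2 (Exact minimax coverage).** *In the Gaussian model, the handicapped lottery satisfies $\mathbb P(R_a(q))\ge\Psi_M(q)$ for all $\Sigma$, $L$ and $a$. For every $M\ge2$, $n\ge1$ and $q>0$,*
$$\min_{\Sigma}\ \sup_{\text{rules}}\ \inf_{L,\,a}\ \mathbb P(R_a(q))=\Psi_M(q),$$
*and the minimum is attained at $\Sigma=I$.*

Suppose that $L(b)-L(a)>q\sigma_{ab}/\sqrt n$ for all $b\ne a$. Then $R_a(q)$ forces $Q$ to be the point mass at $a$. So if each rival trails the best recipe by at least $\Delta$ paired standard deviations, any $n>q_M(\delta)^2/\Delta^2$ identifies the best with probability at least $1-\delta$. Bechhofer's sample size therefore suffices under every covariance.

The same inequality also certifies a recipe chosen in any other way.

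**Corollary 3 (Arbitrary selection and symmetric sweeps).** *Work in the Gaussian model, and let $\theta$ satisfy (1).*

*(i) With probability at least $\Psi_M(q)$, simultaneously for all distributions $Q$,*
$$L(Q)-\min_aL(a)\le\max_a\Big\{\sum_bG_{ab}Q_b+\frac{q\,\sigma(Q,a)}{\sqrt n}\Big\}.$$

*(ii) Suppose every pair of recipes is swapped by some permutation that preserves $(\sigma_{ab})$. Then (1) holds with $\theta=0$, and the empirical winner has coverage at least $\Psi_M(q)$.*

Part (ii) covers every stationary covariance on a finite abelian group, through the map $c\mapsto a+b-c$. An example is a full factorial grid whose covariance depends only on which factors two recipes share.

### 3.2 Unknown dependence and optional stopping

The next result treats the bounded, arbitrarily coupled losses of [1]. For $v\in(0,\frac12)$, let $\mathcal D_v$ be the set of row distributions on $[0,1]^M$ with $\sigma_{ab}^2\ge v$ for all $a\ne b$. Rules are no longer told $\Sigma$.

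**Theorem 4 (Bounded losses).** *For every $M\ge2$, $q>0$ and $v\in(0,\frac12)$,*
$$\lim_{n\to\infty}\ \sup_{\text{rules}}\ \inf_{D\in\mathcal D_v,\ a}\ \mathbb P_D(R_a(q))=\Psi_M(q).$$
*The same holds when losses are restricted to $\{0,1\}$.*

**Corollary 5 (Optional stopping).** *In the Gaussian model, fix $\gamma>1$ and $\delta\in(0,1)$. Put $j(n)=1+\lfloor\log_\gamma n\rfloor$ and $q_j=q_M\big(\delta/[2j(j+1)]\big)$. There are rules $(Q_n)$ such that, for every $L$ and $a$, with probability at least $1-\delta$,*
$$L(Q_n)-L(a)\le q_{j(n)}\sqrt{\gamma/n}\;\sigma(Q_n,a)\qquad\text{for all }n\ge1.$$

### 3.3 The empirical winner pays twice the optimal penalty

**Proposition 6.** *Fix $\delta\in(0,\frac12)$.*

*(i) We have $q_M(\delta)\le\sqrt{\log M}+\sqrt{2\log(1/\delta)}$, and $q_M(\delta)^2/2\sim\frac12\log M$ as $M\to\infty$.*

*(ii) Let $q^{\rm win}_M(\delta)$ be the infimum of those $q$ for which the empirical winner satisfies $\mathbb P(R_a(q))\ge1-\delta$ for all $\Sigma,L,a$ in the Gaussian model. Then $q^{\rm win}_M(\delta)^2/2\sim\log M$.*

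Thus no sharper analysis of the empirical winner can recover the factor of two; the rule itself must change. The factor is approached slowly. At $M=10$ and $\delta=0.05$, the optimal constant is $2.417$ and the union bound gives $2.539$.

Part (i) is consistent with the $\log M$ lower bound of [1], which concerns absolute risk in marginal units. For independent recipes of equal variance, the paired variance is twice the marginal variance. Theorem 2 shows that the resulting saving in paired units survives arbitrary correlation.

> **Takeaway.** Measure each comparison in its own standard error and use the critical value for independent recipes. With suitable handicaps this is valid under any correlation, and no smaller universal value exists.

## 4 Related work

**Ranking and selection.** The constant $q_M(\delta)$ underlies indifference-zone selection [2], subset selection [4], and multiple comparisons with the best [5]. Under common random numbers, Clark and Yang [6] use Bonferroni's inequality. Nelson and Matejcik [7] recover the independent constant when all paired variances are equal. For a known general covariance one can compute a separate critical value for each candidate best recipe, but these values can be as large as $(1+o(1))\sqrt{2\log M}$. Recent work computes critical values for structured covariances [8] and uses paired standard deviations for inference on the winner [9]. We know of no earlier result that attains the independent constant for all covariances. The converse half of Theorem 2 is the classical slippage argument.

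**The generalized Tukey conjecture.** This conjecture asserts that independence is least favorable for two-sided comparisons of all pairs. It is known for independent means with unequal variances [10], for three means [11], and for special covariance structures [12]. A proof for four means is reported in [13]. Theorem 1 treats one-sided comparisons with the best and allows recentering, with no restriction on dimension, covariance or level.

**Gaussian geometry and borrowed tools.** As $q\downarrow0$, our comparison becomes one between Gaussian perimeters of partitions. There the optimality of simplicial partitions is the multi-bubble theorem of Milman and Neeman [14], which we do not use. Combining covariance interpolation with a convexity inequality on a facet goes back to Šidák [15]. Pairing opposite facets is familiar from lattice Voronoi cells, for example in [16]. Our path is the additive-constant construction of multidimensional scaling [17]. Distributions satisfying (2) are the maximal lotteries of social choice [18].

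## 5 Discussion

In paired units, the worst case of correlated selection is exactly the independent case. Correlation can make the empirical winner inefficient, but it cannot make the selection problem harder.

We have not proved the two-sided generalized Tukey conjecture. Our argument uses the fact that any two comparisons with a fixed recipe lie in a common triangle, and disjoint pairs do not. We also do not know whether the handicaps can always take the form $\theta_{ab}\sigma_{ab}=s_b-s_a$. If they can, the lottery can be replaced by deterministic penalized empirical risk minimization.

---

# Appendix

## A Map of results

Appendix B lists the standard facts that we use. Appendix C proves Theorem 1 from a deformation (Lemma C.1) and a differential inequality (Lemma C.2). Appendix D derives the remaining results.

## B Auxiliary results

**(F1) Plackett's identity [19].** Let $\Phi_\rho(z)$ be the distribution function of a centered Gaussian vector with unit variances and nonsingular correlation matrix $\rho$. For $b<c$, treating $\rho_{bc}=\rho_{cb}$ as one variable,
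$$\frac{\partial\Phi_\rho}{\partial\rho_{bc}}=\frac{\partial^2\Phi_\rho}{\partial z_b\,\partial z_c}.$$

**(F2) Prékopa's theorem [20].** The distribution function of a Gaussian vector, singular or not, is log-concave.

**(F3) The minimax theorem.** For every antisymmetric real matrix $G$, some probability vector $Q$ satisfies $GQ\le0$ coordinatewise.

**(F4) Pólya's theorem.** If random vectors converge in law to a vector with atomless marginals, their distribution functions converge uniformly to its distribution function, which is continuous.

## C The comparison inequality (Theorem 1)

Fix $q>0$ and $\Sigma$.

### C.1 A path to independence

For $t\ge0$ and $a\ne b$, put $d_{ab}=d_{ab}(t)=\sigma_{ab}+t$.

**Lemma C.1.** *There is a centered Gaussian vector $\xi(t)$ with $\operatorname{Var}(\xi_a(t)-\xi_b(t))=d_{ab}^2$ for $a\ne b$. It has covariance $\Sigma$ at $t=0$ and is nonsingular for $t>0$.*

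*Proof.* Let $\xi\sim N(0,\Sigma)$. The functions $f_a=\mathbf 1\{\xi_a>s\}-\mathbf 1\{\xi_1>s\}$ belong to $L^2(\mathbb P\otimes ds)$, and
$$\|f_a-f_b\|^2=\mathbb E|\xi_a-\xi_b|=\sqrt{2/\pi}\,\sigma_{ab}.$$
Let $\lambda$ be centered Gaussian with covariance $\sqrt{\pi/2}\,\langle f_a,f_b\rangle$, so that $\operatorname{Var}(\lambda_a-\lambda_b)=\sigma_{ab}$. Let $\zeta\sim N(0,I)$, and take $\xi,\lambda,\zeta$ independent. Then
$$\xi(t)=\xi+\sqrt{2t}\,\lambda+t\zeta/\sqrt2$$
has paired variances $\sigma_{ab}^2+2t\sigma_{ab}+t^2$, and its covariance dominates $t^2I/2$. ∎

Write $p_a(t,\theta)$ for the probability in Definition 3 computed for $\xi(t)$. It is a Gaussian distribution function evaluated at $(q+\theta_{ab})_{b\ne a}$, with correlations
$$\rho^a_{bc}=\frac{d_{ab}^2+d_{ac}^2-d_{bc}^2}{2d_{ab}d_{ac}}\qquad(a,b,c\text{ distinct}). \tag{3}$$
These tend to $\frac12$ as $t\to\infty$. Set $p_a(\infty,\theta)=p_a(I,\theta)$. By (F4), $p_a$ is jointly continuous in $t\in[0,\infty]$ and $\theta$. It is positive and smooth for $0<t<\infty$.

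### C.2 Pairing the facets

Fix $0<t<\infty$ and a handicap $\theta$, and write $\xi$ for $\xi(t)$. The unstandardized thresholds are
$$h_{ab}=q\,d_{ab}+\tau_{ab},\qquad \tau_{ab}=\theta_{ab}d_{ab}=-\tau_{ba}.$$
Regard $p_a=\mathbb P\{\xi_a-\xi_b\le h_{ab}\ \forall b\ne a\}$ as a function of its $M-1$ thresholds. For distinct $a,b,c$, define
$$m_{ab}=\frac{\partial p_a}{\partial h_{ab}},\qquad r^a_{bc}=\frac{\partial^2p_a}{\partial h_{ab}\,\partial h_{ac}}=r^a_{cb}.$$

**Lemma C.2.** *There is an antisymmetric array $(\ell_{ab})$, depending on $(t,\theta)$, such that for every $a$,*
$$\partial_t\,p_a(t,\theta)\le-\frac1{2q}\sum_{b\ne a}m_{ab}\,\ell_{ab}.$$

*Proof.* If $M=2$, then $p_a$ does not depend on $t$ and we take $\ell=0$. Assume $M\ge3$. Below, $\sum_{b,c}$ runs over ordered pairs such that $a,b,c$ are distinct.

*Step 1: The time derivative.* Since every $d_{ab}$ has derivative $1$, equation (3) gives
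$$d_{ab}d_{ac}\,\partial_t\rho^a_{bc}=(d_{ab}+d_{ac}-d_{bc})-(d_{ab}+d_{ac})\rho^a_{bc}=-\tfrac12(\kappa^a_{bc}+\kappa^a_{cb}),$$
where
$$\kappa^a_{bc}:=2d_{ac}\,\rho^a_{bc}-(d_{ab}+d_{ac}-d_{bc}).$$
The standardized thresholds $q+\theta_{ab}$ do not depend on $t$. By (F1), $\partial p_a/\partial\rho^a_{bc}=d_{ab}d_{ac}\,r^a_{bc}$. Hence
$$\partial_t\,p_a=-\frac12\sum_{b,c}\kappa^a_{bc}\,r^a_{bc}. \tag{4}$$

*Step 2: The two facets of a pair share one residual vector.* Fix $a\ne b$. Let $D=\xi_a-\xi_b$, and let $f$ be its density, which is even. For $c\notin\{a,b\}$, Gaussian regression on $D$ gives
$$\xi_a-\xi_c=\beta_cD+Y_c,\qquad \xi_b-\xi_c=(\beta_c-1)D+Y_c,\qquad \beta_c=\frac{d_{ac}\,\rho^a_{bc}}{d_{ab}}.$$
The vector $Y$ is nonsingular and independent of $D$. Let $F$ be its distribution function, which is smooth and positive. Put
$$u_c=h_{ac}-\beta_ch_{ab},\qquad v_c=h_{bc}-(1-\beta_c)h_{ba}.$$
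Conditioning on $D=h_{ab}$ for recipe $a$, and on $D=-h_{ba}$ for recipe $b$, gives
$$m_{ab}=f(h_{ab})F(u),\qquad m_{ba}=f(h_{ba})F(v),\qquad r^a_{bc}=f(h_{ab})\,\partial_cF(u).$$
Define
$$\ell_{ab}=\log\frac{F(v)}{F(u)}=\log\frac{m_{ba}}{f(h_{ba})}-\log\frac{m_{ab}}{f(h_{ab})}.$$
The density $f$ depends only on the unordered pair, so $\ell_{ba}=-\ell_{ab}$.

*Step 3: Log-concavity.* By (F2), $\log F$ lies below its tangent plane at $u$. Evaluating at $v$ and multiplying by $m_{ab}$ gives
$$m_{ab}\,\ell_{ab}\le\sum_{c\notin\{a,b\}}r^a_{bc}\,(v_c-u_c). \tag{5}$$

*Step 4: The handicaps cancel.* Since $h_{ab}+h_{ba}=2q\,d_{ab}$,
$$v_c-u_c=h_{bc}-h_{ba}-h_{ac}+2q\,d_{ab}\beta_c=q\,\kappa^a_{bc}+(\tau_{ab}+\tau_{bc}+\tau_{ca}).$$
The last bracket changes sign when $b$ and $c$ are exchanged, while $r^a_{bc}$ does not. Its contribution therefore vanishes when (5) is summed over $b$. This leaves
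$$\sum_{b\ne a}m_{ab}\,\ell_{ab}\le q\sum_{b,c}\kappa^a_{bc}\,r^a_{bc}=-2q\,\partial_t\,p_a,$$
where the equality is (4). ∎

### C.3 Proof of Theorem 1

Fix weights $w_1,\dots,w_M>0$, and define
$$J(t,\theta)=\sum_aw_a\log p_a(t,\theta),\qquad V_w(t)=\sup_\theta J(t,\theta).$$

*Step 1: Compactness.* For each $t\in[0,\infty]$, the standardized differences can be written as unit linear functionals of a standard Gaussian vector $Z\in\mathbb R^M$. Hence $p_a(t,0)\ge\mathbb P\{\|Z\|\le q\}>0$.

On the other hand, $J(t,\theta)\le w_a\log\Phi(q+\theta_{ab})$ for all $a\ne b$. By antisymmetry, $J(t,\theta)\to-\infty$ as $\|\theta\|\to\infty$, uniformly in $t$. The supremum is therefore attained in a compact set that does not depend on $t$.

Since $e^J$ is jointly continuous, $V_w$ is finite and continuous on $[0,\infty]$. Since $J$ is smooth for $0<t<\infty$, the function $V_w$ is locally Lipschitz there.

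*Step 2: Optimal handicaps balance every pair.* Let $0<t<\infty$, and let $\theta^*$ maximize $J(t,\cdot)$. Varying $\theta_{ab}=-\theta_{ba}$ gives
$$\frac{w_a\,m_{ab}}{p_a}=\frac{w_b\,m_{ba}}{p_b}\qquad\text{for all }a\ne b.$$
By Lemma C.2,
$$\partial_tJ(t,\theta^*)\le-\frac1{2q}\sum_{a\ne b}\frac{w_a\,m_{ab}}{p_a}\,\ell_{ab}=0,$$
because the sum pairs a symmetric array with an antisymmetric one.

*Step 3: Monotonicity.* Suppose $V_w$ is differentiable at $t$. The function $s\mapsto V_w(s)-J(s,\theta^*)$ is nonnegative and vanishes at $s=t$. So $V_w'(t)=\partial_tJ(t,\theta^*)\le0$. With Step 1, this shows that $V_w$ is nonincreasing on $[0,\infty]$. Thus, for every handicap $\eta$,
$$V_w(0)\ge V_w(\infty)\ge\sum_aw_a\log p_a(I,\eta). \tag{6}$$

*Step 4: All recipes at once.* Let
$$S=\{x\in\mathbb R^M:\ \text{for some }\theta,\ x_a\le\log p_a(\Sigma,\theta)\text{ for all }a\}.$$
This set is nonempty, downward closed, and contained in $(-\infty,0]^M$. It is convex by (F2). It is also closed. Indeed, along a convergent sequence in $S$, the bounds $x_a\le\log\Phi(q+\theta_{ab})$ keep the handicaps bounded, and each $p_a$ is continuous.

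Let $y_a=\log p_a(I,\eta)$, and suppose that $y\notin S$. Strict separation gives a vector $w$ with $w\cdot y>\sup_{x\in S}w\cdot x$. Downward closure forces $w\ge0$. Adding a small positive constant to every $w_a$ does not increase the supremum and preserves the strict inequality, so we may assume $w>0$. The supremum is then $V_w(0)$, which contradicts (6).

Hence $y\in S$, which is the general claim. Taking $\eta=0$ gives (1). ∎

## D Selection guarantees and their optimality

### D.1 Theorem 2

*Achievability.* The vector $\xi=\sqrt n(\widehat L_n-L)$ has law $N(0,\Sigma)$. Fix $a$. By (1), with probability at least $\Psi_M(q)$,
$$L(b)-L(a)\le G_{ab}+\frac{q\,\sigma_{ab}}{\sqrt n}\qquad\text{for all }b. \tag{7}$$
Both sides vanish when $b=a$. Averaging (7) over $b\sim Q$ and using (2) gives $R_a(q)$.

*Converse.* Take $\Sigma=I$ and $q'>q$. Under hypothesis $a$, let $L(a)=0$ and $L(b)=q'\sqrt{2/n}$ for $b\ne a$. Then $R_a(q)$ reads $q'(1-Q_a)\le q(1-Q_a)$, so it requires $Q_a=1$.

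The likelihood of hypothesis $a$ is largest when $\widehat L_n(a)$ is smallest. The empirical winner therefore maximizes the average probability of identifying $a$, and that probability is $\Psi_M(q')$. So every rule has $\mathbb P(R_a(q))\le\Psi_M(q')$ under some hypothesis $a$. Let $q'\downarrow q$. ∎

### D.2 Corollary 3

For (i), apply (7) to a fixed best recipe and average over $Q$.

For (ii), the set of handicaps satisfying (1) is nonempty, and it is convex by (F2). It is invariant under the group of permutations that preserve $(\sigma_{ab})$. Averaging over this group gives an invariant member $\theta$. A permutation that swaps $a$ and $b$ then gives $\theta_{ab}=\theta_{ba}=-\theta_{ab}$, so $\theta=0$. With this handicap, the point mass at an empirical winner satisfies (2). ∎

### D.3 Theorem 4

*Achievability.* Fix $q'\in(0,q)$. Compute the sample covariance $\widehat\Sigma$ from the first $\lfloor\sqrt n\rfloor$ rows. Let $\hat\theta$ be the least-norm handicap satisfying (1) for $(\widehat\Sigma,q')$. Run the lottery on the remaining $n'$ rows, using $\hat\theta$ and $\hat\sigma_{ab}$. If some $\hat\sigma_{ab}$ with $a\ne b$ is zero, select arbitrarily.

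Take any sequence $D_n\in\mathcal D_v$ and any sequence of comparators. It suffices to consider subsequences along which the comparator $a$ is constant and the covariances converge to some $\Sigma$. Then $\widehat\Sigma\to\Sigma$ in probability. Let $H_\Sigma$ be the distribution function of $(\xi_a-\xi_b)_{b\ne a}$ for $\xi\sim N(0,\Sigma)$. Its marginals have variance at least $v$.

Let $H_n$ be the corresponding distribution function for $\sqrt{n'}(\widehat L-L)$, where $\widehat L$ averages the remaining rows. The central limit theorem for bounded triangular arrays and (F4) give $\|H_n-H_\Sigma\|_\infty\to0$. Also $\|H_{\widehat\Sigma}-H_\Sigma\|_\infty\to0$ in probability, again by (F4).

The thresholds $\hat h_{ab}=(q'+\hat\theta_{ab})\hat\sigma_{ab}$ are independent of the remaining rows and satisfy $H_{\widehat\Sigma}(\hat h)\ge\Psi_M(q')$. They are therefore respected with probability at least $\Psi_M(q')-o(1)$. On that event, as in D.1,
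$$L(Q)-L(a)\le \frac{q'}{\sqrt{n'}}\sum_bQ_b\,\hat\sigma_{ab}.$$
With probability tending to one, $q'\hat\sigma_{ab}/\sqrt{n'}\le q\sigma_{ab}/\sqrt n$ for all $b$. So the lower limit in the theorem is at least $\Psi_M(q')$. Let $q'\uparrow q$.

*Converse.* Fix $q'>q$. Under hypothesis $a$, let the losses be independent Bernoulli variables, with mean $\frac12$ for $a$ and $\frac12+q'/\sqrt{2n}$ for every other recipe. These laws belong to $\mathcal D_v$ for large $n$. They have $\sigma_{ab}\le1/\sqrt2$, so $R_a(q)$ again requires $Q_a=1$.

A maximum-likelihood hypothesis is a recipe with the fewest errors. By the central limit theorem, it is correct with probability tending to $\Psi_M(q')$. Let $q'\downarrow q$. ∎

### D.4 Corollary 5

Let $N_j=\lfloor\gamma^j\rfloor$, so that $n\le N_{j(n)}\le\gamma n$. Let $\theta^j$ satisfy (1) at $q_j$, and put $S_n=n(\widehat L_n-L)$. Fix $a$, and let $B_j$ be the event that
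$$S_n(a)-S_n(b)>(q_j+\theta^j_{ab})\,\sigma_{ab}\sqrt{N_j}$$
for some $n\le N_j$ and some $b\ne a$.

Condition on the data up to the first such $n$, and choose a violating $b$. The remaining increments of $S(a)-S(b)$ are symmetric. So the violation is still present at time $N_j$ with probability at least $\frac12$. Hence
$$\mathbb P(B_j)\le2\big(1-\Psi_M(q_j)\big)=\frac{\delta}{j(j+1)},$$
and these bounds sum to $\delta$.

At time $n$, with $j=j(n)$, choose $Q_n$ by applying (F3) to the antisymmetric matrix
$$\widehat L_n(b)-\widehat L_n(a)+\theta^j_{ab}\,\sigma_{ab}\sqrt{N_j}/n.$$
Outside $\bigcup_jB_j$, the averaging in D.1 gives $L(Q_n)-L(a)\le q_j\,\sigma(Q_n,a)\sqrt{N_j}/n$. Finally, use $N_j\le\gamma n$. ∎

### D.5 Proposition 6

(i) The function $\Psi_M$ is the distribution function of $T=\max_{b\ne1}(\zeta_1-\zeta_b)/\sqrt2$, where $\zeta\sim N(0,I)$. The variable $T$ is a $1$-Lipschitz function of $\zeta$ with $\mathbb ET\le\sqrt{\log M}$. Gaussian concentration gives the stated bound.

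The maximum of $M-1$ independent standard normals, divided by $\sqrt{2\log M}$, tends to $1$ in probability. So $T/\sqrt{\log M}\to1$ in probability, which gives the asymptotic formula.

(ii) The empirical winner satisfies (2) with $\theta=0$. A union bound in (7) therefore gives $q^{\rm win}_M(\delta)\le\Phi^{-1}\big(1-\delta/(M-1)\big)$.

For the lower bound, take $\Sigma=\operatorname{diag}(0,1,\dots,1)$. Let $L(1)=0$ and $L(b)=q'/\sqrt n$ for $b\ne1$, where $q'>q$. Then $R_1(q)$ holds exactly when recipe $1$ wins, which has probability $\Phi(q')^{M-1}$. Letting $q'\downarrow q$ gives $q^{\rm win}_M(\delta)\ge\Phi^{-1}\big((1-\delta)^{1/(M-1)}\big)$. Both bounds are asymptotic to $\sqrt{2\log M}$. ∎

## E Scope

The $M$ candidates are fixed before calibration, and the guarantees concern risk relative to these candidates. The finite-sample and anytime statements assume Gaussian rows with known covariance. For bounded losses with unknown covariance, Theorem 4 is a large-sample statement with $M$ fixed.

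## References

[1] X. Li and J. Long. Anytime-valid PAC-Bayes certificates for adaptive test-time scaling. NeurIPS 2026; extended version, arXiv, November 2026.

[2] R. E. Bechhofer. A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Ann. Math. Statist.* 25, 1954.

[3] C. W. Dunnett. A multiple comparison procedure for comparing several treatments with a control. *JASA* 50, 1955.

[4] S. S. Gupta. On some multiple decision (selection and ranking) rules. *Technometrics* 7, 1965.

[5] J. C. Hsu. Constrained simultaneous confidence intervals for multiple comparisons with the best. *Ann. Statist.* 12, 1984.

[6] G. M. Clark and W. Yang. A Bonferroni selection procedure when using common random numbers with unknown variances. *Winter Simulation Conference*, 1986.

[7] B. L. Nelson and F. J. Matejcik. Using common random numbers for indifference-zone selection and multiple comparisons in simulation. *Management Science* 41, 1995.

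[8] D. Ivanchenko and R. Yamnenko. Dunnett's and Tukey's procedures under mixed model covariance structures: dimensional reduction of multivariate-t integrals. arXiv:2610.26115, 2026.

[9] Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403, 2026.

[10] A. J. Hayter. A proof of the conjecture that the Tukey–Kramer multiple comparisons procedure is conservative. *Ann. Statist.* 12, 1984.

[11] L. D. Brown. A note on the Tukey–Kramer procedure for pairwise comparisons of correlated means. In *Design of Experiments: Ranking and Selection*, 1984.

[12] A. J. Hayter. Pairwise comparisons of generally correlated means. *JASA* 84, 1989.

[13] T. Seo and T. Nishiyama. The multivariate Tukey–Kramer multiple comparison procedure among four correlated mean vectors. Technical report TR06-07, Hiroshima University, 2006.

[14] E. Milman and J. Neeman. The Gaussian double-bubble and multi-bubble conjectures. *Ann. of Math.* 195, 2022.

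[15] Z. Šidák. On multivariate normal probabilities of rectangles: their dependence on correlations. *Ann. Math. Statist.* 39, 1968.

[16] O. Regev and N. Stephens-Davidowitz. A reverse Minkowski theorem. *Ann. of Math.* 199, 2024.

[17] F. Cailliez. The analytical solution of the additive constant problem. *Psychometrika* 48, 1983.

[18] P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. *Rev. Econ. Stud.* 51, 1984.

[19] R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika* 41, 1954.

[20] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
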